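# Identifiable Causal Effects Need Not Be Estimable under Partial-Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is identifiable when the causal graph and the available distributions leave it one possible value. The notion matters because data are then expected to reveal that value, as they do when every study measures every variable. In this paper, we show that this expectation fails when studies measure different variables, and we determine by how much. With countable state spaces, we exhibit a graph on nine variables and five studies for which an effect is identifiable but has no consistent estimator. With finite state spaces, we show that a consistent estimator always exists, and we bound the worst-case number of samples for accuracy $\varepsilon$ from both sides. It is $(1/\varepsilon)^{2^{d^{\Theta(1)}}}$ for a fixed graph whose variables take at most $d$ values, and it is triply exponential in the number of variables when all are binary. These finite lower bounds hold without unobserved confounders, under adaptive sampling, and with every joint probability at least a constant fraction of its uniform value.

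## 1. Introduction

Causal analysis in the empirical sciences usually has two stages. The analyst first asks whether an effect is determined by the population distributions and the causal assumptions, and then estimates it from samples (Pearl, 2000). For fully observed studies the stages fit together well. Complete algorithms decide identifiability and return a formula (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Lee et al., 2019; Kivva et al., 2022), and such formulas lead to estimators with good guarantees (Bhattacharyya et al., 2020; Jung et al., 2023).

Lee & Bareinboim (2020) carried the first stage over to studies that measure different variables, a setting they call *partial-observability* (see also Lee & Shpitser, 2020; Tikka et al., 2021). They gave a sound algorithm, GID-PO, and conjectured that it is complete. Kivva et al. (2026) have since found an identifiable query that do-calculus cannot derive, which also refutes that conjecture. Their query is Lipschitz in the data, however, so it leaves the second stage intact. It has remained open whether every effect that is identifiable in this setting can be learned, and at what cost.

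As an illustration, suppose that a diet and a drug act on an outcome $Y$ through two biomarkers, $A_1$ and $A_2$. A registry gives $f(a_1,a_2)=P(y\mid a_1,a_2)$. Each of two trials randomizes one treatment and records $Y$ and the *other* biomarker. No study shows the law $q_i$ of $A_i$ under its own treatment. The joint effect $\sum q_1fq_2$ is nevertheless identified: find any $q_1$ that explains the first trial, and use it to average the results of the second. The value is thus fixed implicitly, by a system of equations in the unknown mechanisms. We will see that values fixed in this way can be out of the reach of samples.

Our contributions are as follows.

(i) For countable state spaces, we give an identifiable effect with no consistent estimator, even in the pointwise sense (Thm. 1).

(ii) For finite state spaces of size $d$, we give one graph and one collection of studies for which an identifiable effect requires $(1/\varepsilon)^{2^{\Omega(d)}}$ samples (Thm. 2). On $m$ binary variables this becomes $(1/\varepsilon)^{2^{2^{\Omega(m)}}}$ (Cor. 1).

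(iii) We give an estimator for every identifiable effect on finite state spaces. Its cost shows that these towers have the right height (Thm. 3).

Weaker gaps between identification and estimation are known. Schulman & Srivastava (2016) showed that, under full observability, the condition number of identification can be exponential in a power of the number of variables. Robins & Ritov (1997) ruled out *uniformly* consistent estimation with unrestricted continuous covariates, and Maclaren & Nicholson (2019) stressed that identifiable quantities can be unstable. In the discrete setting of this paper, any formula returned by GID-PO still yields a consistent estimator, with cost proportional to $\varepsilon^{-2}$ on finite state spaces (Prop. 1). The failures shown here therefore need partial-observability.

Lee & Bareinboim picture identification as a jigsaw puzzle whose pieces are mechanisms. Our arguments use two copies of the puzzle, one for each of two candidate models, and mix their pieces. Sec. 3 needs only a few exchanges of pieces. Sec. 4 arranges the studies so that the mixed pieces must solve a prescribed system of matrix equations.

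## 2. Preliminaries

Capital letters denote variables, lowercase letters their values, and bold letters sets. All variables are discrete. We use structural causal models (Pearl, 2000) with independent unobserved variables: one for each vertex and one for each bidirected edge of the causal graph $\mathcal G$. We write $m=|\mathbf V|$ and, for finite state spaces, $D=|\mathfrak X_{\mathbf V}|$. Every variable takes at least two values.

**Identifiability** An *instance* consists of $\mathcal G$, a collection of studies $\mathbb P=\{P_{\mathbf Z_i}(\mathbf V_i)\}_i$, and a query $P_{\mathbf x}(\mathbf y)$. The probabilities $P_{\mathbf z_i}(\mathbf v_i)$ form the *tables* of a model. A model is *positive* if all $P_{\mathbf z_i}(\mathbf v\setminus\mathbf z_i)$ are positive, and *$\alpha$-positive* if they are at least $\alpha$. The latter holds whenever $P(\mathbf v)\ge\alpha$ for all $\mathbf v$.

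**Definition 1** (Identifiability; Lee & Bareinboim, 2020)**.** The query is *identifiable over finite (countable) state spaces* if any two positive models for $\mathcal G$ that have the same finite (at most countable) state spaces and the same tables agree on it.

**Estimability** An estimator knows the instance and the state spaces, and makes $N$ draws. For each draw it selects a study $i$ and a value $\mathbf z_i$, and receives an independent sample from $P_{\mathbf z_i}(\mathbf V_i)$. It may be adaptive and randomized, and its computation is unrestricted.

**Definition 2** (Consistency and Sample Complexity)**.** A sequence of estimators is *consistent* if it converges in probability to the query in every positive model. The *sample complexity* $N_\alpha(\varepsilon)$ is the least $N$ for which some estimator has error at most $\varepsilon$, with probability at least $2/3$, in every $\alpha$-positive model.

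We take $\alpha,\varepsilon\le 1/2$ throughout. The following is the benchmark for our results.

**Proposition 1** (Formulas Are Estimable)**.** *Suppose that GID-PO returns a formula. Then the query has a consistent estimator on countable state spaces. On finite state spaces, $N_\alpha(\varepsilon)\le m^{O(m)}\alpha^{-1}\varepsilon^{-2}D\log D$.*

All proofs are given in the Appendix.

## 3. Estimability with Countable State Spaces

We start with the simpler construction, which stacks two copies of the biomarker example. That example rests on the following identity, which is the argument of Kivva et al. (2026, Thm. 2).

**Lemma 1** (Exchange)**.** *Let $f(a,b)$ be bounded, and let $p,p',q,q'$ be distributions. Suppose that $\sum_a p(a)f(a,b)=\sum_a p'(a)f(a,b)$ for all $b$, and that $\sum_b f(a,b)q(b)=\sum_b f(a,b)q'(b)$ for all $a$. Then $\sum_{a,b}pfq=\sum_{a,b}p'fq'$.*

Let $\mathbf W=\{A_1,A_2,B_1,B_2\}$. The graph $\mathcal G_1$ has the edges $A_i\to B_j$ for all $i,j$, and $W\to Y$ for all $W\in\mathbf W$. Each $W$ also has its own treatment $X_W$, with $X_W\to W$ and $X_W\leftrightarrow W$. The query is the effect $P_{\mathbf x}(y)$ of the four treatments.

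For $\mathbf S\subseteq\mathbf W$, *study $\mathbf S$* randomizes the treatments of $\mathbf W\setminus\mathbf S$ and measures $\mathbf S\cup\{Y\}$. The five available studies are

$$\{A_1\},\quad\{A_2\},\quad\{A_1,A_2,B_1\},\quad\{A_1,A_2,B_2\},\quad\mathbf W .$$

**Theorem 1** (No Consistent Estimator)**.** *The query is identifiable from these studies in $\mathcal G_1$ over countable state spaces. There is a family of positive models on fixed countable state spaces, with binary treatments and outcome, such that:*

- *in every member, $Q=P_{\mathbf x=\mathbf 1}(Y=1)$ is above $0.95$ or below $0.05$; and*
- *for every sequence of estimators $\widehat Q_N$, some member has $\limsup_N \Pr(|\widehat Q_N-Q|>0.45)\ge 1/2$.*

The data in this family are just 21 distributions, all with geometric tails, so each is easy to learn in total variation. They encode an infinite binary sequence, and samples reveal longer and longer prefixes of it. One use of Lemma 1 can pass to the limit of a sequence, and a second use can take a limit of such limits. The effect ends up recording whether the sequence has infinitely many ones.

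That property cannot be learned in the limit. This last step is a classical topological obstruction (Le Cam & Schwartz, 1960; Dembo & Peres, 1994; Kelly, 1996). What is new is that the obstruction arises for an identifiable causal effect.

## 4. Estimability with Finite State Spaces

We now turn to finite state spaces, where the question becomes quantitative.

**Theorem 2** (Lower Bound)**.** *There are constants $c_0,\varepsilon_0>0$ and an instance with 127 variables, no bidirected edges, and 162 studies that each measure at most two variables, such that:*

- *the query is identifiable over finite state spaces; and*
- *if five designated variables take $d$ values, with $32\mid d$, and the others are binary, then for all $\varepsilon\le\varepsilon_0$,*

$$N_{c_0/D}(\varepsilon)\ \ge\ \tfrac13\,(1/\varepsilon)^{2^{d/16-3}}.\tag{1}$$

A fixed accuracy thus costs a number of samples doubly exponential in $d$. For fixed $d$, the minimax error decays no faster than $N^{-2^{-\Omega(d)}}$, in place of the usual $N^{-1/2}$. The same happens without large state spaces.

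**Corollary 1** (Binary Variables)**.** *For every $k\ge5$ there is an instance on $m=5k+122$ variables, with no bidirected edges and 162 studies, that is identifiable over finite state spaces and satisfies (1) with $d=2^k$ when all variables are binary.*

We find matrix equations whose exact and approximate solutions behave very differently (Sec. 4.1). We then choose studies under which two models with equal tables yield an exact solution (Sec. 4.2). An approximate solution, in turn, yields two models with nearly equal tables (Sec. 4.3).

### 4.1. Exact and Approximate Solutions of a Matrix System

Consider nine equations in eleven square matrices:

$$
\begin{gathered}
\mathsf{TW}=\mathsf{WWT},\qquad \mathsf{TWS}=\mathsf{WW},\\
\mathsf{TP}=\mathsf{TP'},\qquad \mathsf{WPU}=\mathsf P,\qquad \mathsf{WP'U}=\mathsf P',\\
\mathsf{APPB}=\mathsf{CC},\qquad \mathsf{P'BAP'}=\mathsf C,\\
\mathsf{CRC}=\mathsf R',\qquad \mathsf{CR'C}=\mathsf R .
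\end{gathered}\tag{2}
$$

**Lemma 2** (Rigidity)**.** *Every solution of (2) in complex matrices of finite size has $\mathsf R=\mathsf R'$.*

**Lemma 3** (Approximate Solution)**.** *For even $n$ and $0<t\le1/2$, there are real $2n\times2n$ matrices, with absolute row sums at most $1/t$, such that:*

- *all of (2) holds, except that $\mathsf{TWS}$ and $\mathsf{WW}$ differ by $t^{2^n}$ in one entry; and*
- *$\mathsf P'$ is a projection of rank $n$, $\mathsf{RR}=\mathsf P'$, and $\mathsf R'=-\mathsf R$.*

The first five equations force $\mathsf P=\mathsf P'$, yet a tiny violation allows a difference of rank one. The last four spread that difference over half of the space.

Two classical devices are used. Repeated squaring is the standard source of doubly exponentially small numbers (e.g., Jeronimo et al., 2013), and relations that make an element conjugate to its square go back to Higman (1951). Slofstra (2019) exploited a gap between exact and approximate matrix solutions in a similar spirit, for quantum correlations.

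### 4.2. Studies That Enforce the System

The graph $\mathcal G_2$ has the edges

$$V_0\to V_1\to V_2\to V_3\to V_4\to Y,\qquad V_0\to Y,\qquad X\to Y .$$

We call the mechanisms of $V_1,\dots,V_4,Y$ *positions* $1,\dots,5$, and read positions cyclically.

Add a *blank* letter $\mathsf E$ to the eleven letters of (2). Let $\Sigma$ be the set of the 24 pairs $(g,\gamma)$, where $g$ is a letter and $\gamma\in\{+,-\}$. Position $j$ has 24 further parents $Z_{j,a}$, $a\in\Sigma$, called *switches*. A switch has no parent and no other child. The query is $P_x(y)$.

Fix $x$ and $y$. For values $\mathbf z$ of the switches at a position, define the matrices

$$
\begin{aligned}
K_j(\mathbf z)[v_{j-1},v_j]&=P(v_j\mid v_{j-1},\mathbf z)\qquad(j\le4),\\
K_5(\mathbf z)[v_4,v_0]&=P(y\mid v_4,v_0,x,\mathbf z)\,P(v_0).
\end{aligned}
$$

An *arc* is a run $j,\dots,l$ of at most four consecutive positions. A *study on this arc* intervenes on $X$, on $V_{j-1}$, and on some switches of the arc. It measures $V_l$, where $V_5=V_0$, and also $Y$ if the arc contains position 5. By the truncated factorization, its table is $K_j\cdots K_l$, with each factor averaged over the switches that are not intervened on.

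A *closed study* intervenes on $X$ and some switches, and measures $Y$. Its table is $\operatorname{tr}(K_1\cdots K_5)$, averaged in the same way. The query is this trace with all switches averaged.

A *rule* is a pair of words of equal length. We use 32 rules:

- $(g,g)$ for each of the twelve letters;
- $(g\mathsf E,\mathsf Eg)$ for each of the eleven non-blank letters; and
- the nine equations (2), with the shorter side padded by blanks.

Each rule $(u,v)$ is placed on each of the five arcs of its length. At a position carrying the letter $g$ of $u$ and the letter $h$ of $v$, the study intervenes on the switches $(g,+)$ and $(h,-)$. This gives 160 studies.

We add two closed studies. Each intervenes on the switch $(w_j,\gamma)$ at position $j$, for

$$(w,\gamma)=(\mathsf{RREEE},-)\qquad\text{and}\qquad(w,\gamma)=(\mathsf{RR'EEE},+).\tag{3}$$

**Lemma 4** (Identifiability)**.** *$P_x(y)$ is identifiable from these studies in $\mathcal G_2$ over finite state spaces.*

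No study measures a switch, so two models may give the switches different laws. Each letter then stands for a mixed piece: a mechanism of one model, with a single switch drawn from the other model.

### 4.3. Two Nearly Indistinguishable Models

**Lemma 5** (Hard Pair)**.** *There are constants $c_0,c_1>0$ with the following property. Let $n$ be even and $0<t\le1/2$. Let each $V_j$ take $d=16n$ values, and let all other variables take the values $\pm1$. Then there are models $\mathcal M^+,\mathcal M^-$ for $\mathcal G_2$, with $P(\mathbf v)\ge c_0/D$, such that:*

- *$P^\pm_x(y)=\frac12\pm c_1t^5xy$; and*
- *in every study and at every intervention value, their distributions are within $t^{2^n}$ in total variation.*

The two models differ only in the laws of the binary switches. The lower bound therefore persists even if the estimator is told every other mechanism.

### 4.4. An Estimator for Every Identifiable Effect

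For the upper bound, the estimator finds the model whose tables are closest to the empirical ones, and reports its effect.

**Theorem 3** (Upper Bound)**.** *Suppose that the query is identifiable over finite state spaces, and that $\mathcal G$ has $\ell$ bidirected edges. On any finite state spaces it has a consistent estimator, and for an absolute constant $C$,*

$$N_\alpha(\varepsilon)\le\Big(\frac1{\alpha\varepsilon}\Big)^{2^{D^{C(\ell+1)}}}.$$

Take $\alpha=c_0/D$. For a fixed graph, Thms. 2 and 3 place the worst case at $(1/\varepsilon)^{2^{d^{\Theta(1)}}}$. For $m$ binary variables without confounders, Cor. 1 and Thm. 3 place it at $(1/\varepsilon)^{2^{2^{\Theta(m)}}}$. Confounders can raise the top exponent only to a polynomial in $m$.

## 5. Discussions: State Spaces, Genericity, and Scope

**On State Spaces** Lemma 4 uses finiteness, although it allows every finite size. One might hope that requiring identifiability over countable state spaces would restore reasonable costs on finite ones. It does not.

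**Proposition 2.** *There is an instance with 128 variables and no bidirected edges that is identifiable over countable state spaces and satisfies (1), with state spaces as in Thm. 2, for all $\varepsilon\le\varepsilon_0/d^3$.*

**On Genericity** The models of Lemma 5 are interior points of the parameter space, and the tables and the effect are continuous in the parameters. They can therefore be moved off any null set at the cost of constant factors. In particular, assuming faithfulness does not remove the lower bound.

**On Scope** Our results concern the worst case, and we have not optimized the constants, which are very small. We do not give a graphical criterion for deciding which identifiable effects are cheap to estimate. Prop. 1 shows that the criterion of Lee & Bareinboim is sufficient for this.

## 6. Conclusions

We asked whether identifiability under partial-observability guarantees that an effect can be learned from data. On countable state spaces it does not even guarantee a consistent estimator. On finite state spaces it does, but the worst-case cost is doubly exponential in the number of values and triply exponential in the number of binary variables. Any method that recognizes all identifiable effects from such studies must accept these instances too. It will therefore need a separate analysis of whether its answers can be estimated.

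## References

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A., and Vinodchandran, N. V. Learning and sampling of atomic interventions from observations. In *ICML*, 2020.

Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

Higman, G. A finitely generated infinite simple group. *Journal of the London Mathematical Society*, 26:61–64, 1951.

Jeronimo, G., Perrucci, D., and Tsigaridas, E. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23:241–255, 2013.

Jung, Y., Díaz, I., Tian, J., and Bareinboim, E. Estimating causal effects identifiable from a combination of observations and experiments. In *NeurIPS*, 2023.

Kelly, K. T. *The Logic of Reliable Inquiry*. Oxford University Press, 1996.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. In *UAI*, 2022.

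Kivva, Y., Novik, A., and Kiyavash, N. On the incompleteness of do-calculus for universal identifiability, 2026. arXiv:2611.08916.

Le Cam, L. and Schwartz, L. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31:140–150, 1960.

Lee, J. J. R. and Shpitser, I. Identification methods with arbitrary interventional distributions as inputs, 2020. arXiv:2004.01157.

Lee, S. and Bareinboim, E. Causal effect identifiability under partial-observability. In *ICML*, 2020.

Lee, S., Correa, J. D., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

Maclaren, O. J. and Nicholson, R. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems, 2019. arXiv:1904.02826.

Pearl, J. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

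Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

Rosset, D., Gisin, N., and Wolfe, E. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18:910–926, 2018.

Schulman, L. J. and Srivastava, P. Stability of causal inference. In *UAI*, 2016.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

Simon, B. *Trace Ideals and Their Applications*. American Mathematical Society, 2nd edition, 2005.

Slofstra, W. The set of quantum correlations is not closed. *Forum of Mathematics, Pi*, 7:e1, 2019.

Tian, J. and Pearl, J. A general identification condition for causal effects. In *AAAI*, 2002.

Tikka, S., Hyttinen, A., and Karvanen, J. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software*, 99(5), 2021.

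## Appendix

We use one standard fact about sampling.

**Coupling bound.** If two models are within $\delta$ in total variation in every study and at every intervention value, then the outputs of any estimator with $N$ draws are within $N\delta$. To see this, run both copies with the same internal randomness, and couple each draw optimally until the first disagreement.

### A. Proof for Section 2

*Proof of Prop. 1.* GID-PO applies the c-component recursion of Tian & Pearl (2002) within single studies, multiplies the results, and marginalizes. Its formula therefore has depth $O(m)$. Each step either marginalizes an interventional distribution or forms a new one by $O(m)$ multiplications and divisions of positive probabilities.

Suppose that the state spaces are finite, and that all table entries are known within a factor $e^{\pm\delta}$. Sums preserve this accuracy, while products and quotients add the exponents. The result is thus accurate within $e^{\pm m^{O(m)}\delta}$. Every entry is at least $\alpha$, and there are at most $3^mD$ entries. By the multiplicative Chernoff bound, $O(\alpha^{-1}\delta^{-2}\log D)$ draws for each study and intervention value suffice. Take $\delta=\varepsilon/m^{O(m)}$.

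Suppose that the state spaces are countable, and that the tables of positive models converge entrywise to those of a positive model. Convergence passes through products and quotients, and through marginalization by Scheffé's lemma. So the query is continuous on the set of tables of positive models, in a metric for entrywise convergence.

Fix a countable dense subset of that set. Sample so that every study and intervention value receives an unbounded number of draws. Choose an element of the subset whose distance to the empirical tables is within $1/N$ of the infimum, and report its query. The chosen tables converge in probability to the true ones, so this estimator is consistent. ∎

### B. Proofs for Section 3

*Proof of Lemma 1.* The sums converge absolutely. The two hypotheses give, in turn, $\sum pfq=\sum p'fq=\sum p'fq'$. ∎

*Proof of Thm. 1.* **Identifiability.** Fix $\mathbf x$ and $y$, and put $f(\mathbf w)=P(y\mid\mathbf w)$. Let $q_W$ be the law of $W$, given its parents in $\mathbf W$, under $do(x_W)$. Let $r_W$ be the same law without that intervention. The four confounders are independent, so in study $\mathbf S$ the probability of $(\mathbf w,y)$ is

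$$f\prod_{W\in\mathbf S}r_W\prod_{W\notin\mathbf S}q_W .$$

Each of the five sets $\mathbf S$ contains the parents in $\mathbf W$ of its members. Conditioning on $\mathbf s$, which positivity allows, therefore gives

$$f_{\mathbf S}(\mathbf s)=\sum_{\mathbf w\setminus\mathbf s}f\prod_{W\notin\mathbf S}q_W .$$

Take two models that agree on these five functions. For each fixed $(a_1,a_2)$, Lemma 1 applied to $q_{B_1}$ and $q_{B_2}$ shows that they agree on $f_{\{A_1,A_2\}}$. Apply Lemma 1 again, to this function and to $q_{A_1},q_{A_2}$. The models then agree on $f_\emptyset=P_{\mathbf x}(y)$.

**The family.** Let $\mathbb N=\{0,1,\dots\}$ and $\omega\in\{0,1\}^{\mathbb N}$. Set $\zeta(k,u)=1$ if $\omega_i=1$ for some $k\le i\le u$, and $\zeta(k,u)=-1$ otherwise.

For each $k$, the sequence $\zeta(k,\cdot)$ is constant from some index $u^*(k)$ on, with value $\zeta(k)$. The sequence $\zeta(\cdot)$ is constant from some index $k^*$ on, with value $\zeta$. Note that $\zeta=1$ exactly when $\omega$ has infinitely many ones.

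For $j=1,2$, the variable $A_j$ consists of an index $i_j\in\mathbb N$, a guess $s_j=\pm1$, and a sign. The variable $B_j$ consists of an index $u_j\in\mathbb N$ and a sign. A *noise* value has independent coordinates: its index is $i$ with probability $2^{-i-1}$, and its other coordinates are uniform. The *designated* values have sign $+1$ and

$$(i_j,s_j)=(k^*,\zeta),\qquad u_j=u^*(\max(i_1,i_2)).$$

Let $\eta=0.02$. For each $W$, the confounder $U_W$ is Bernoulli$(\eta)$, and $X_W=U_W$. The variable $W$ takes its designated value if $(X_W,U_W)=(1,0)$, and is fresh noise otherwise. Thus $W$ is noise unless $X_W$ is set to 1. In that case it is designated with probability $1-\eta$.

The outcome $Y=\pm1$ has conditional mean equal to $(1-\eta)F$ times the product of the four signs, where

$$F=\begin{cases}s_1&\text{if }s_1=s_2,\\-\zeta\big(\max(i_1,i_2),\min(u_1,u_2)\big)&\text{if }s_1\ne s_2.\end{cases}$$

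This defines a positive model $\mathcal M_\omega$.

**Its tables.** In study $\mathbf S$, the variables of $\mathbf S$ are independent noise. An unmeasured noise value contributes zero to the mean of $Y$, because its sign is uniform and only $Y$ reads it.

Hence the mean of $Y$ given $\mathbf s$ is $(1-\eta)^{5-|\mathbf S|}F_{\mathbf S}$, multiplied by the randomized treatments and the measured signs. Here $F_{\mathbf S}$ is $F$ with designated values substituted outside $\mathbf S$. We compute it in each case.

- For $\mathbf S=\mathbf W$, it is $F$.
- If only $B_2$ is unmeasured, then $\zeta(k,\min(u_1,u^*(k)))=\zeta(k,u_1)$. So $F_{\mathbf S}$ is $F$ with $u_1$ in place of the minimum. The case of $B_1$ is symmetric.
- For $\mathbf S=\{A_1\}$, we have $s_2=\zeta$. If $s_1\neq\zeta$, then $F_{\mathbf S}=-\zeta(\max(i_1,k^*))=-\zeta=s_1$. So $F_{\mathbf S}=s_1$ in both cases. Likewise $F_{\{A_2\}}=s_2$.
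- For the query, $F_\emptyset=\zeta$.

Therefore $Q=(1+0.98^5\zeta)/2$, which is above $0.95$ or below $0.05$.

Suppose that $\omega$ and $\omega'$ agree at indices $0,\dots,r$. Their tables then differ only where a measured $u_j$ exceeds $r$. So their distributions are within $2^{-r}$ in total variation.

**Inconsistency.** Let $p_N(\omega)$ be the probability that $\widehat Q_N>1/2$ in $\mathcal M_\omega$. By the coupling bound, $|p_N(\omega)-p_N(\omega')|\le N2^{-r}$ for such a pair.

If some $\omega$ with finitely many ones has $\limsup_Np_N(\omega)\ge1/2$, we are done. Otherwise we build a sequence in stages. Extend the current finite prefix by zeros, and choose $N$, larger than all earlier choices, for which this extension has $p_N<1/2$. Keep enough of the zeros that $p_N<1/2$ for every continuation, and append a one.

The resulting $\omega$ has infinitely many ones, so $Q>0.95$. Yet $\widehat Q_N\le1/2$ with probability above $1/2$ for infinitely many $N$. ∎

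### C. Proofs for Section 4

*Proof of Lemma 2.* Take $k\ge1$ so large that the image $\mathcal J$ of $\mathsf W^k$ no longer shrinks as $k$ grows. The first two equations give

$$\mathsf{TW}^k=\mathsf W^{2k}\mathsf T,\qquad\mathsf{TW}^k\mathsf S=\mathsf W^{2k}.$$

So $\mathsf T$ maps $\mathcal J$ onto $\mathcal J$, and is injective there. The matrix $\mathsf P-\mathsf P'=\mathsf W^k(\mathsf P-\mathsf P')\mathsf U^k$ has its image in $\mathcal J$, and $\mathsf T(\mathsf P-\mathsf P')=0$. Hence $\mathsf P=\mathsf P'$.

Now $\mathsf C^2=(\mathsf{AP})(\mathsf{PB})$ and $\mathsf C=(\mathsf{PB})(\mathsf{AP})$ have the same eigenvalues. Squaring therefore permutes the nonzero eigenvalues of $\mathsf C$. Each satisfies $\lambda^{2^r}=\lambda$ for some $r\ge1$, so it is a root of unity of odd order.

The eigenvalues of the linear map $M\mapsto\mathsf CM\mathsf C$ are products of two eigenvalues of $\mathsf C$, so none is $-1$. Since $\mathsf C(\mathsf R-\mathsf R')\mathsf C=-(\mathsf R-\mathsf R')$, we get $\mathsf R=\mathsf R'$. ∎

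*Proof of Lemma 3.* Name the standard basis vectors $f_0,\dots,f_{n-1}$ and $e_i$, $i\in\mathbb Z_n$. Put $f_{-1}=f_n=0$. Let $\mathsf W,\mathsf T,\mathsf S,\mathsf U$ fix every $e_i$, and set

$$\mathsf Wf_i=t^{2^i}f_i,\quad\mathsf Tf_i=f_{i-1},\quad\mathsf Sf_i=f_{i+1},\quad\mathsf Uf_i=t^{-1}f_i .$$

Let $\mathsf P'$ be the orthogonal projection onto the span of the $e_i$, and let $\mathsf P=\mathsf P'+f_0f_0^\top$. The first five equations hold on each basis vector, with one exception: $\mathsf{TWS}f_{n-1}=0$, whereas $\mathsf W^2f_{n-1}=t^{2^n}f_{n-1}$.

Let $\mathsf C$ and $\mathsf R$ vanish on the $f_i$, and set

$$\mathsf Ce_i=e_{i+1},\qquad\mathsf Re_i=(-1)^ie_{-i},\qquad\mathsf R'=-\mathsf R .$$

Then $\mathsf{CRC}=-\mathsf R$, which gives the last two equations, and $\mathsf{RR}=\mathsf P'$.

Put $\xi=e_0-e_{n/2}$. On the $e_i$, the matrix $\mathsf P'-\xi\xi^\top$ is the transposition of $e_0$ and $e_{n/2}$. So $\mathsf C(\mathsf P'-\xi\xi^\top)$ permutes the $e_i$ in two cycles of length $n/2$, as $\mathsf C^2$ does. Choose a matrix $H$ that permutes the $e_i$, vanishes on the $f_i$, and satisfies $H\mathsf C(\mathsf P'-\xi\xi^\top)H^\top=\mathsf C^2$. Set

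$$\mathsf A=H\mathsf C(\mathsf P'-\xi f_0^\top),\qquad\mathsf B=(\mathsf P'+f_0\xi^\top)H^\top .$$

Then $\mathsf{APPB}=H\mathsf C(\mathsf P'-\xi\xi^\top)H^\top=\mathsf C^2$ and $\mathsf{P'BAP'}=H^\top H\mathsf C=\mathsf C$. The absolute row sums are at most $1/t$ for $\mathsf U$, and at most 2 for the other matrices. ∎

*Proof of Lemma 4.* Let $\mathcal M^1$ and $\mathcal M^2$ have the same tables. For each letter $g$, define two matrices:

- $K_j^+(g)$ is the average of $K_j$ in $\mathcal M^1$, where the switch $(g,+)$ has its law from $\mathcal M^2$ and the other switches have their laws from $\mathcal M^1$.
- $K_j^-(g)$ is the average of $K_j$ in $\mathcal M^2$, where the switch $(g,-)$ has its law from $\mathcal M^1$ and the other switches have their laws from $\mathcal M^2$.

Consider the study of a rule $(u,v)$ on an arc. Average its table over the intervened switches independently, drawing the $+$ switches from $\mathcal M^2$ and the $-$ switches from $\mathcal M^1$. In $\mathcal M^1$ the result is the product of the $K^+$ matrices along $u$. In $\mathcal M^2$ it is the product of the $K^-$ matrices along $v$. These products are therefore equal. In particular, the rules $(g,g)$ give $K_j^+(g)=K_j^-(g)$, which we now call $K_j(g)$.

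Averaging the two closed studies in the same way gives

$$
\begin{aligned}
P^1_x(y)&=\operatorname{tr}\,K_1(\mathsf R)K_2(\mathsf R)K_3(\mathsf E)K_4(\mathsf E)K_5(\mathsf E),\\
P^2_x(y)&=\operatorname{tr}\,K_1(\mathsf R)K_2(\mathsf R')K_3(\mathsf E)K_4(\mathsf E)K_5(\mathsf E).
\end{aligned}\tag{4}
$$

On $\bigoplus_{j=0}^4\mathbb C^{\mathfrak X_{V_j}}$, let $\hat g$ be the block matrix with $K_j(g)$ in block $(j-1,\ j\bmod5)$ and zeros elsewhere. Each rule holds on all five arcs, so it holds as an identity among the matrices $\hat g$. In particular, $\hat{\mathsf E}$ commutes with all of them.

Split the space into the image and the kernel of a high power of $\hat{\mathsf E}$. Every $\hat g$ preserves both parts. On the image, $\hat{\mathsf E}$ is invertible and the matrices $\hat g\hat{\mathsf E}^{-1}$ solve (2), so $\hat{\mathsf R}=\hat{\mathsf R}'$ there by Lemma 2. On the kernel, $\hat{\mathsf E}$ is nilpotent.

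It follows that $\hat{\mathsf R}(\hat{\mathsf R}-\hat{\mathsf R}')\hat{\mathsf E}^3$ is nilpotent. It is also block diagonal, so its block $(0,0)$ has trace zero. By (4), this trace is $P^1_x(y)-P^2_x(y)$. ∎

*Proof of Lemma 5.* Identify each letter with its matrix from Lemma 3, and $\mathsf E$ with the identity. In $\mathcal M^\beta$, $\beta=\pm$, every switch has mean $\beta/2$. For $\gamma=\pm$, put $\varphi_\gamma(z)=\frac12+\gamma z$. In $\mathcal M^\beta$, the mean of $\varphi_\gamma$ is 1 if $\gamma=\beta$ and 0 otherwise.

**Signed mechanisms.** To each *pattern* $\kappa\in\{+,-\}^\Sigma$ we attach a block-diagonal $8n\times8n$ matrix $\Lambda(\kappa)$. Its four blocks, each of size $2n$, are named pure$_+$, pure$_-$, mixed$_+$ and mixed$_-$. For $F\subseteq\Sigma$, let $\kappa^\beta_F$ equal $-\beta$ on $F$ and $\beta$ elsewhere. For all letters $g,h$ and signs $\beta,\gamma$:

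- $\Lambda(\kappa^\beta_\emptyset)$ and $\Lambda(\kappa^{-\beta}_{\{(g,+),(h,-)\}})$ have $\beta t\mathsf P'$ in block pure$_\beta$;
- $\Lambda(\kappa^\beta_{\{(g,\gamma)\}})$ has $\beta\gamma\,tg$ in block mixed$_{\beta\gamma}$.

All other blocks, and all other matrices $\Lambda(\kappa)$, are zero. The listed patterns are distinct because $|\Sigma|=24$. With $\theta=3^{-24}/4$, define

$$L(\mathbf z)=\theta\sum_\kappa\Lambda(\kappa)\prod_{a\in\Sigma}\varphi_{\kappa(a)}(z_a).$$

Averaging over a set of switches in $\mathcal M^\beta$ retains exactly the patterns that equal $\beta$ on that set.

**Probabilities.** Each $\Lambda(\kappa)$ has absolute row sums at most 1. So $M=\theta(3/2)^{24}\sum_\kappa|\Lambda(\kappa)|$ bounds every $|L(\mathbf z)|$ entrywise, and has row sums at most $1/4$. Choose a row-stochastic $8n\times 8n$ matrix $\Gamma$ with $\Gamma\ge2M+1/d$ entrywise.

Each $V_j$ takes values $(i,\sigma)$, with $1\le i\le8n$ and $\sigma=\pm1$. In both models $V_0$ and $X$ are uniform, and

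$$
\begin{aligned}
P\big(V_j=(i',\sigma')\mid V_{j-1}=(i,\sigma),\mathbf z\big)&=\tfrac12\big(\Gamma[i,i']+\sigma\sigma'L(\mathbf z)[i,i']\big),\\
P\big(y\mid V_4=(i,\sigma),V_0=(i',\sigma'),x,\mathbf z\big)&=\tfrac12\big(1+xy\sigma\sigma'L(\mathbf z)[i,i']\big).
\end{aligned}
$$

These are distributions, with entries at least $1/(4d)$ and $1/4$ respectively. Hence $P(\mathbf v)\ge c_0/D$ for an absolute constant $c_0>0$.

Let $J$ be the all-ones matrix, and let $\Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$. Then

$$K_j=\Gamma\otimes\Pi_++L\otimes\Pi_-\quad(j\le4),\qquad K_5=\tfrac1d\big(J\otimes\Pi_++xyL\otimes\Pi_-\big).$$

The $\Pi_\pm$ are complementary projections of rank one, so every product splits into two parts. The $\Pi_+$ part is the same in both models. For the query,

$$P^\beta_x(y)=\frac{\operatorname{tr}(\Gamma^4J)+xy\,\theta^5\operatorname{tr}\big((\beta t\mathsf P')^5\big)}d=\frac12+\beta\,\frac{\theta^5}{16}\,t^5xy .$$

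This is the first claim, with $c_1=\theta^5/16$.

**Studies on arcs.** Consider a position where $(g,+)$ and $(h,-)$ are intervened on. Four patterns survive the averaging, one for each pair of signs on these two switches.

| Signs on $(g,+),(h,-)$ | Block | In $\mathcal M^+$ | In $\mathcal M^-$ |
|---|---|---|---|
| $+,+$ | pure$_+$ | $t\mathsf P'$ | $t\mathsf P'$ |
| $-,-$ | pure$_-$ | $-t\mathsf P'$ | $-t\mathsf P'$ |
| $-,+$ | mixed$_+$ | $tg$ | $th$ |
| $+,-$ | mixed$_-$ | $-th$ | $-tg$ |

The coefficient of each row is $\theta$ times two factors $\varphi$. It is the same in both models, and is less than 1 in absolute value.

The rows lie in different blocks, so a product along the arc vanishes unless it uses the same row throughout. For a rule $(u,v)$, the two models therefore differ only in the mixed blocks. There they differ by multiples of $u-v$, with coefficients less than 1 in absolute value.

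By Lemma 3, $u-v$ is zero or has a single nonzero entry, of size $t^{2^n}$. For each intervention value, the total variation distance is thus at most $t^{2^n}$.

**Closed studies.** Both pairs $(w,\gamma)$ in (3) have $\operatorname{tr}w=-\gamma n$. In $\mathcal M^\beta$, the sign $\beta$ on an intervened switch selects a pure block, and the sign $-\beta$ selects a mixed block. So only constant choices of sign contribute.

The constant sign $\beta$ gives the trace $\beta t^5n$. The constant sign $-\beta$ gives $(\beta\gamma t)^5\operatorname{tr}w=-\beta t^5n$. In either model, then, the constant sign $s$ contributes $st^5n$, with the same coefficient. The tables are equal. ∎

*Proof of Thm. 2.* Identifiability is Lemma 4. Apply Lemma 5 with $n=d/16$ and $t=\varepsilon^{1/8}$. Choose $\varepsilon_0$ so that $\varepsilon_0^{1/8}\le1/2$ and $\varepsilon_0^{3/8}<c_1$. Then $c_1t^5>\varepsilon$.

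For an estimator of accuracy $\varepsilon$, the event that its output exceeds $1/2$ has probability at least $2/3$ in one model and at most $1/3$ in the other. The coupling bound gives $Nt^{2^n}\ge1/3$, which is (1). ∎

*Proof of Cor. 1.* Replace each $V_j$ by $k$ variables joined in a complete acyclic graph, each inheriting the parents and children of $V_j$. The studies treat each group as they treated $V_j$.

Merging the groups turns any model for the new graph into a model for $\mathcal G_2$, so identifiability is preserved. Conversely, by the chain rule, the models of Lemma 5 with $d=2^k$ are binary models for the new graph. ∎

*Proof of Thm. 3.* **Parametrization.** There are at most $3^mD\le D^3$ probabilities of the form $P_{\mathbf z}(\mathbf w)$. Their vector is an average over the values of any one confounder. Applying Carathéodory's theorem to one confounder at a time, we may assume that each takes at most $D^3+1$ values (cf. Rosset et al., 2018).

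A model is then a vector $\vartheta$ of $D^{O(\ell+1)}$ conditional probabilities. The vector of tables $T(\vartheta)$ and the query $Q(\vartheta)$ are given by integer polynomials of degree at most $m+\ell$. Decreasing $\alpha$ and $\varepsilon$ by at most a factor of two, we may take their reciprocals to be integers. Let $\Theta_\alpha$ be the compact set of $\alpha$-positive parameter vectors.

**Separation.** We use Theorem 1 of Jeronimo et al. (2013). Let a subset of $\mathbb R^k$, $k\ge2$, be defined by $r$ polynomial equations and weak inequalities. Suppose that these polynomials and a polynomial $g$ have degree at most an even number $\Delta$, and integer coefficients of absolute value at most $H$. On any compact connected component of the set, the minimum of $g$ is either zero or has absolute value at least

$$\big(2^{4-k/2}\max(H,2k+2r)\,\Delta^k\big)^{-k2^k\Delta^k}.$$

Apply this to the pairs in $\Theta_\alpha^2$ with $Q(\vartheta)-Q(\vartheta')\ge\varepsilon$, and to $g=\|T(\vartheta)-T(\vartheta')\|^2$. By identifiability, $g>0$ on this set. Here $k,r\le D^{O(\ell+1)}$, $\Delta=2(m+\ell)$, and $H\le D^{O(\ell+1)}/(\alpha\varepsilon)$. So $g\ge\mu$ on the set, where

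$$\mu=(\alpha\varepsilon)^{2^{D^{O(\ell+1)}}}.$$

**The estimator.** Make $\lceil12D^3/\mu\rceil$ draws for each study and intervention value. The expected squared error of the empirical tables is at most $\mu/12$. By Markov's inequality, the squared error is below $\mu/4$ with probability at least $2/3$.

In that event, a best-fitting $\hat\vartheta\in\Theta_\alpha$ has $\|T(\hat\vartheta)-T(\vartheta)\|^2<\mu$. Hence $|Q(\hat\vartheta)-Q(\vartheta)|<\varepsilon$. The total number of draws is within the stated bound.

**Consistency.** Spread the draws evenly. Take the least $j$ for which some $\hat\vartheta\in\Theta_{1/j}$ fits the empirical tables within $N^{-1/3}$, and report $Q(\hat\vartheta)$. Report 0 if there is no such $j$.

Let $j^*$ be the least $j$ for which $\Theta_{1/j}$ reproduces the true tables. By compactness, the tables of the smaller sets lie at a positive distance from the true ones. So $j^*$ is selected with probability tending to one. On the compact set $\Theta_{1/j^*}$, identifiability makes $Q$ a continuous function of $T$, and consistency follows. ∎

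### D. Proof for Section 5

*Proof of Prop. 2.* In $\mathcal G_2$, delete the edges into $V_1$. Add an outcome $Y'$ whose parents are $V_0$, $V_1$ and the switches of position 1. Measure $Y'$ in the closed studies and in every study whose arc contains position 1. The query is now $P_x(y,y')$. With

$$K_1(\mathbf z)[v_0,v_1]=P(y'\mid v_0,v_1,\mathbf z)\,P(v_1),$$

the product and trace expressions of Sec. 4.2 remain valid.

**Lower bound.** In Lemma 5, take $V_1$ uniform and $K_1=(J\otimes\Pi_++y'L\otimes\Pi_-)/d$. The comparison of the tables is unchanged, and the query becomes $\frac14\pm c_1t^5xyy'/d$. For $\varepsilon\le\varepsilon_0/d^3$ and $t=\varepsilon^{1/8}$, we have $c_1t^5/d>\varepsilon$. So (1) follows as before.

**Identifiability.** On countable state spaces, the matrices $K_j(g)$ are substochastic and act boundedly on $\ell^\infty$. The rules and (4) follow as in Lemma 4, with each trace read as a sum of diagonal entries.

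Each product in (4) has the form $Mp_1M'p_0$. Here $M,M'$ have entries in $[0,1]$, and $p_0,p_1$ are the diagonal matrices of the laws of $V_0,V_1$. This product has the same diagonal sum, and the same nonzero eigenvalues with multiplicities, as

$$\big(p_0^{1/2}Mp_1^{1/2}\big)\big(p_1^{1/2}M'p_0^{1/2}\big)$$

on $\ell^2$. Both factors are Hilbert–Schmidt, so their product is of trace class. By Lidskii's theorem (Simon, 2005), its trace is the sum of its eigenvalues, counted with algebraic multiplicity. It thus suffices to compare the eigenvalues of the two products in (4).

Each $K_1(g)$ is compact, because the law of $V_1$ is summable. So every product of five operators $\hat g$ is compact. The generalized eigenspaces of $\hat{\mathsf E}$ for nonzero eigenvalues are therefore finite-dimensional, and they are invariant under every $\hat g$. By Lemma 2, $\hat{\mathsf R}=\hat{\mathsf R}'$ on their span $\mathcal U$.

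Consider a generalized eigenspace, for a nonzero eigenvalue, of $\hat{\mathsf R}\hat{\mathsf R}\hat{\mathsf E}^3$ or of $\hat{\mathsf R}\hat{\mathsf R}'\hat{\mathsf E}^3$. It is finite-dimensional, and $\hat{\mathsf E}$ maps it injectively into itself. It therefore lies in $\mathcal U$, where the two operators coincide.

Hence the two operators have the same generalized eigenspaces for all nonzero eigenvalues. Both are block diagonal, so the same holds for their blocks $(0,0)$. The two traces in (4) are equal. ∎
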